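# How Large Must a Library Be? The Price of Adaptation in the Recovery of Chirps

Claude

*Autonomous unpublished manuscript*

**Abstract**

A chirp $A(t)e^{\mathbf i\lambda\varphi(t)}$ can be denoised by selecting a tight frame from a library and thresholding in that frame. The chirplet libraries known to give nearly minimax risk contain exponentially many frames. This paper determines what can be achieved with a library of any prescribed size $L$, when the frames, their redundancy, the thresholds and the selection rule are all arbitrary.

For complex chirps of Hölder regularity $s\ge2$ which oscillate at up to the sampling rate $N$, the best mean-squared error is, up to logarithmic factors,

$$N^{-\frac{2(s-1)}{2s+1}}+N^{-1/2}(1+\log L)^{-\frac{s-2}{2}}.$$

For $s>5/2$, nearly minimax recovery therefore requires $\log L$ to grow like an explicit power of $N$. A law of the same form governs sparsity, with no logarithmic loss. It also governs the approximation of images with smooth edges, where it interpolates between the curvelet and bandlet rates.

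**Keywords.** Chirps, Best Basis, Tight Frames, Thresholding, Minimax Estimation, Concentration of Measure, Strichartz Estimates.

## 1 Introduction

Suppose that a signal $f$ on $[0,1]$ is observed in Gaussian white noise,

$$y_i=f(i/N)+z_i,\qquad i=0,\dots,N-1. \tag{1.1}$$

In the *real problem* the $z_i$ are i.i.d. $N(0,\sigma^2)$. In the *complex problem* their real and imaginary parts are. We identify $f$ with its samples, put $\|f\|^2=N^{-1}\sum|f_i|^2$, and judge an estimator by its risk $E\|\hat f-f\|^2$.

### 1.1 Chirps

A function belongs to $\text{Hölder}^s(R)$ if it is bounded by $R$ and its derivative of order $\lceil s\rceil-1$ is Hölder continuous with exponent $s-\lceil s\rceil+1$ and constant $R$. Following Candès [2], $\text{Chirp}(s;\lambda,R)$ consists of the signals

$$A\cos(\lambda\varphi)\ \text{ (real problem)},\qquad Ae^{\mathbf i\lambda\varphi}\ \text{ (complex problem)},$$

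with $A,\varphi\in\text{Hölder}^s(R)$ and $|\varphi'|\le\pi$.

For $\lambda=N$, $\sigma=1$ and $2\le s\le3$, it is shown in [2] that the minimax risk is $N^{-2(s-1)/(2s+1)}$ up to a logarithm. For complex chirps this rate is attained by thresholding in a tight frame selected from a library of multiscale chirplet frames.

### 1.2 Challenge

Like the other libraries of best-basis analysis [8, 12, 18], the chirplet library is exponentially large. The paper [2] ends by asking whether one fixed frame could do as well.

Either answer would leave open nearly the whole range of possible designs. Perhaps ten frames suffice, or $N^{10}$. We therefore ask: *what is the best performance of a library of $L$ frames, as a function of $L$?*

### 1.3 Optimal Behavior

Write $B=1+\log L$. Up to logarithmic factors, the answers are as follows.

| Problem | Best performance with $L$ frames |
|---|---|
| Risk for complex chirps ($\lambda=N$, $\sigma=1$) | $N^{-2(s-1)/(2s+1)}+N^{-1/2}B^{1-s/2}$ |
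| Number of terms needed to represent a chirp ($B\le c\lambda^{1/s}$) | $\lambda^{1/2}B^{1-s/2}$ |
| Energy outside the $m$ largest coefficients of an image with a $C^s$ edge ($B\le m$) | $m^{-2}B^{2-s}$ |

In all three problems a library of polynomial size gains only logarithmic factors over a single frame. For $s=3$, nearly minimax recovery of chirps requires about $\exp(N^{1/7})$ frames, and this many suffice.

The exponent has a simple meaning. A choice among $L$ alternatives can specify $\varphi''$ to accuracy $B^{2-s}$. This leaves an unknown chirp rate of size $\lambda B^{2-s}$, and a Gabor expansion of what remains needs the square root of that many terms. Our main task is to prove that no library makes better use of its $L$ choices.

### 1.4 Earlier Work

Chirplet methods for detection and estimation were developed further in [3, 15]. The frames in our upper bound combine two known ideas, modulated local bases [7] and parabolic scaling [10]. We analyze the selection rule by the usual method of model selection [1, 2, 12].

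The classical lower bounds for arbitrary bases use embedded hypercubes [11, 16]. For chirps, hypercubes give the minimax rate, which does not distinguish small libraries from large ones. Nonlinear widths [24] do measure the size of a library, but of a library of subspaces. For edges, curvelets attain the rate $m^{-2}$ up to logarithms [4], bandlets attain $m^{-s}$ [18], and lower bounds for particular frames appear in [20]. The growth of adaptive dictionaries is identified as a basic difficulty in [9]. We know of no published lower bound on the number of arbitrary frames required in these problems.

Our harmonic-analytic tool, Theorem 9.1, is a close relative of the weighted inequalities of Carbery, Iliopoulou and Wang [5] and the estimates of Guth, Maldague and Wang [14]. We prove it directly, using Fefferman's bilinear identity [13] and a Whitney decomposition as in [23].

### 1.5 Organization of the Paper

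Section 2 defines the estimators and constructs libraries. Section 3 states the results, and Section 4 proves the upper bounds for chirps. Section 5 constructs a chirp which is hard for every frame of a given library, and Section 6 converts this into a bound on the risk. Section 7 treats edges, and Section 8 discusses what remains open.

Throughout, $s\ge2$, $1\le\lambda\le N$, $\sigma\ge1$, and $N$ exceeds a fixed constant. Positive constants $c,C$ may depend on $s$, $R$ and the fixed quantities $\kappa,\eta,w$ introduced below. They never depend on $N,\lambda,\sigma,L$ or the frames.

## 2 Libraries of Frames

### 2.1 Thresholding Estimators

A *frame* is a finite family $(g_k)$ in the data space, $\mathbb R^N$ or $\mathbb C^N$, whose frame operator $S=\sum_k g_kg_k^*$ obeys $\kappa^{-1}I\le S\le I$. Here $gg^*$ is the map $x\mapsto\langle x,g\rangle g$, and $\kappa\ge1$ is fixed. The frame is *tight* if $S=I$. The number of vectors is unrestricted, and their norms may be arbitrarily small.

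**Definition 2.1** *A thresholding estimator has the form*

$$\hat f=S^{-1}T(y)y,\qquad T(y)=\sum_k\gamma_k(|\langle y,g_k\rangle|)\,g_kg_k^*, \tag{2.1}$$

*where each $\gamma_k:[0,\infty)\to[0,1]$ is nondecreasing. A library estimator of size $L$ uses the data, in any way, to select one of $L$ thresholding estimators. We write $\mathcal R_L$ for the infimum, over library estimators of size $L$, of the maximum risk over $\mathrm{Chirp}(s;\lambda,R)$.*

This includes hard and soft thresholding, the garrote and linear damping, with a separate rule for each coefficient. The library may depend on all the parameters of the problem.

We shall use the notation

$$\varepsilon=\sigma/\sqrt N,\qquad m_*=(\lambda/\varepsilon)^{2/(2s+1)},\qquad m_L=\lambda^{1/2}B^{1-s/2},$$

and the identities

$$\varepsilon^2m_*=\lambda^2m_*^{-2s}=(\varepsilon^2\lambda^{1/s})^{\frac{2s}{2s+1}},\qquad \lambda^{1/s}=m_L^{2/s}B^{1-2/s}. \tag{2.2}$$

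### 2.2 Modulated Gabor Frames

Extend each element of $\text{Hölder}^s(R)$ to a function on $\mathbb R$, supported in $[-1,2]$, with Hölder norm at most $C$. For $s>2$, a bounded set of such functions has a $\Delta$-net in $C^2$ with at most $\exp(C\Delta^{-1/(s-2)})$ elements [17]. Hence there are $L$ functions $\psi$, of Hölder norm at most $C$, such that every phase $\varphi$ obeys

$$\|\varphi-\psi\|_{C^2}\le CB^{2-s} \tag{2.3}$$

for one of them. If $s=2$ or $L=1$ we take $\psi=0$, understanding second derivatives in $L_\infty$.

Put $m=1+\lceil m_L\rceil$. Let $0=t_0<\dots<t_p=1$ consist of the multiples of $1/m$ together with the points $2^{-i}/m$ and $1-2^{-i}/m$, $1\le i\le\lceil\log_2N\rceil$. Neighboring gaps differ by a factor of at most two.

Fix a smooth step $\nu$, equal to $0$ on $(-\infty,0]$ and to $\pi/2$ on $[1,\infty)$, with $|\nu^{(n)}|\le C^{n+1}n!^2$. For $0<j<p$, define a window supported in $I_j=[t_{j-1},t_{j+1}]$ by

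$$w_j(t)=\sin\nu\Big(\frac{t-t_{j-1}}{t_j-t_{j-1}}\Big)\,\cos\nu\Big(\frac{t-t_j}{t_{j+1}-t_j}\Big).$$

Then $\sum_jw_j^2=1$ at every sample point except $0$. Gevrey classes are stable under products and composition with entire functions, so

$$|w_j^{(n)}|\le C^{n+1}n!^2|I_j|^{-n}. \tag{2.4}$$

Let $n_j$ be the number of sample points in $I_j$. The frame $\Phi_\psi$ consists of the unit vector supported at $0$ and the vectors

$$g_{j,k}(t)=(N/n_j)^{1/2}\,w_j(t)\,e^{\mathbf i\lambda\psi(t)}e^{2\pi\mathbf iNkt/n_j},\qquad 0\le k<n_j.$$

It is tight by Parseval's identity, and it has at most $4N$ elements.

## 3 Main Results

### 3.1 Estimation

**Theorem 3.1** *In both the real and the complex problem, for every $L\ge1$,*

$$\mathcal R_L\ge c\,\min\Big\{1,\ \varepsilon^2\Big(m_*+\frac{m_L}{\log^4N}\Big)\Big\}.$$

**Theorem 3.2** *In the complex problem, for every $L\ge1$,*

$$\mathcal R_L\le C\,\min\{1,\ \varepsilon^2(m_*+m_L)\log^4N\}.$$

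Take $\lambda=N$ and $\sigma=1$. If $s\le5/2$, then $m_L\le m_*$, and the Gabor frame with $\psi=0$ is already nearly minimax. If $s>5/2$, the smallest nearly minimax libraries have

$$\log L= N^{\frac{2s-5}{(2s+1)(s-2)}}$$

up to powers of $\log N$.

### 3.2 Sparsity

For a tight frame $\Phi$, let $\mathrm{Tail}_m(f,\Phi)$ be the sum of the squared moduli of all but the $m$ largest coefficients of $f$. Fix $\eta\in(0,1)$. Let $m(L)$ be the least $m$ for which some library of $L$ tight frames obeys $\min_\Phi\mathrm{Tail}_m(f,\Phi)\le\eta R^2$ for every complex $f\in\text{Chirp}(s;\lambda,R)$.

**Theorem 3.3** *If $B\le c\lambda^{1/s}$, then $c\,m_L\le m(L)\le C\,m_L$. The upper bound is attained by a library of orthonormal bases.*

Thus for $s>2$, representing chirps with $O(\lambda^{1/s})$ terms requires $B\ge c\lambda^{1/s}$. At fixed accuracy the whole class has a net of cardinality $\exp(C\lambda^{1/s})$. Up to the constant in the exponent, such a library must be as large as a list of all the chirps.

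### 3.3 Edges

Fix $w\in C_c^\infty(\mathbb R^2)$ equal to $1$ on $[0,1]\times[-R,R]$. For $\varphi\in\text{Hölder}^s(R)$, now defined on $\mathbb R$, consider the image $f_\varphi(x)=w(x)1_{\{x_2\le\varphi(x_1)\}}$.

**Theorem 3.4** *Let $s>2$, $m\ge2$ and $B\le m$. With the infimum taken over libraries $\mathcal L$ of $L$ countable tight frames of $L_2(\mathbb R^2)$,*

$$c\,m^{-2}B^{2-s}\le\inf_{\mathcal L}\sup_\varphi\min_{\Phi\in\mathcal L}\mathrm{Tail}_m(f_\varphi,\Phi)\le C\,m^{-2}B^{2-s}\log^3m.$$

In particular, the bandlet rate $m^{-s}$ requires $e^{cm}$ frames for large $m$.

## 4 Upper Bounds

Write $y=f+\varepsilon\xi$. Then $\xi$ is a standard Gaussian vector for the real inner product $\Re\langle\cdot,\cdot\rangle$.

### 4.1 An Oracle Inequality

We use the selection rule of [2]. Put $\Lambda=16\varepsilon^2\log(8N)$, and let $(\hat\Phi,\hat\theta)$ minimize

$$J(y;\Phi,\theta)=\|\Phi^*y-\theta\|_{\ell_2}^2+\Lambda\,\#\operatorname{supp}\theta .$$

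Then $\hat f=\hat\Phi\hat\theta$ is obtained by hard thresholding in $\hat\Phi$.

**Lemma 4.1** *For a library of $L$ tight frames with at most $4N$ vectors each,*

$$E\|\hat f-f\|^2\le3J_0+32\varepsilon^2\log(2eL),\qquad J_0=\min_\Phi\sum_{g\in\Phi}\min(|\langle f,g\rangle|^2,\Lambda).$$

**Proof.** Let $(\Phi_0,\theta_0)$ minimize $J(f;\cdot,\cdot)$, and put $f_0=\Phi_0\theta_0$. The minimum is $J_0$, and $\|f-f_0\|^2\le J_0$. By tightness,

$$J(y;\Phi,\theta)=J(f;\Phi,\theta)+2\Re\langle z,f-\Phi\theta\rangle+\|z\|^2.$$

With $\hat A=\operatorname{supp}\hat\theta$, it follows that

$$\|\hat f-f\|^2+\Lambda|\hat A|\le J_0+2\Re\langle z,\hat f-f_0\rangle.$$

Let $P_{\Phi,A}$ project onto the span of $f_0$ and the vectors of $\Phi$ indexed by $A$. The last term is at most $4\|P_{\hat\Phi,\hat A}z\|^2+\frac12\|\hat f-f\|^2+\frac12J_0$. Hence

$$\|\hat f-f\|^2\le3J_0+32\varepsilon^2\max_{\Phi,A}\Big(\tfrac14\|P_{\Phi,A}\xi\|^2-|A|\log(8N)\Big).$$

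We have $E\exp(\frac14\|P_{\Phi,A}\xi\|^2)\le2^{|A|+1}$. By Jensen's inequality the expected maximum is at most $\log\big(2L(1+\frac1{4N})^{4N}\big)\le\log(2eL)$. ∎

### 4.2 Proof of Theorem 3.2

The estimator $0$ has risk at most $R^2$. By (2.2) we may therefore assume $\varepsilon^2\lambda^{1/s}\le1$, so that $m_*\ge\lambda^{1/s}$. We may also assume $B\le\lambda^{1/s}$. Otherwise we use only $L'=\lfloor\exp(\lambda^{1/s}-1)\rfloor$ frames, for which $m_{L'}\le C\lambda^{1/s}\le Cm_*$.

Put $\mu=m_*+m_L$, so that $B\le\mu\le CN^{3/5}$. By Lemma 4.1 it suffices to show that the library of Section 2.2 has $J_0\le C\varepsilon^2\mu\log^4N$.

Choose $\psi$ obeying (2.3), and put $v=\varphi-\psi$. Then $\lambda\|v''\|_\infty\le Cm_L^2$. Let $k$ be a real kernel whose Fourier transform lies in $C_c^\infty$ and equals $1$ near $0$. Let $\tilde A,\tilde v$ be the convolutions of $A,v$ with $\mu k(\mu\,\cdot)$. They approximate $A,v$ uniformly to within $C\mu^{-s}$, so $\tilde f=\tilde Ae^{\mathbf i\lambda(\psi+\tilde v)}$ obeys

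$$\|f-\tilde f\|^2\le C\lambda^2\mu^{-2s}\le C\varepsilon^2m_*. \tag{4.1}$$

The functions $\tilde A,\tilde v$ are entire. On the strip $|\Im\zeta|\le1/\mu$ they obey $|\tilde A|\le C$ and $\lambda|\tilde v''|\le Cm_L^2$. Put $\omega_j=\lambda\tilde v'(t_j)$. Within distance $1/\mu$ of $I_j$,

$$|\lambda\tilde v'(\zeta)-\omega_j|\le Cm_L^2(2/m+1/\mu)\le C\mu.$$

Since $\tilde v$ is real on the real axis, $\tilde A(\zeta)e^{\mathbf i(\lambda\tilde v(\zeta)-\omega_j\zeta)}$ is bounded on this neighborhood.

Let $H_j$ be the product of this function with $w_j$, and put $\mu_j=\mu+|I_j|^{-1}$. Cauchy's estimates and (2.4) give $|H_j^{(n)}|\le C^{n+1}n!^2\mu_j^n$. Integrating by parts $n$ times and optimizing in $n$ gives

$$|\hat H_j(\omega)|\le C\exp\big(-c\sqrt{|\omega|/\mu_j}\big).$$

If $|I_j|<1/N$, the window carries at most one vector. Otherwise $n_j\le2N|I_j|$ and $\mu_j\le CN$. By Poisson summation, $\langle\tilde f,g_{j,k}\rangle$ equals $(N/n_j)^{1/2}$ times the sum of $\hat H_j(2\pi Nq/n_j-\omega_j)$ over $q\equiv k\pmod{n_j}$. The terms whose argument exceeds $C\mu_j\log^2N$ in modulus contribute at most $N^{-2}$. So all but $C(1+\mu|I_j|)\log^2N$ coefficients of this window are at most $N^{-2}$.

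There are at most $C(\mu+\log N)$ windows, and $\sum|I_j|\le2$. Together with (4.1), this gives

$$J_0\le C\Lambda(\mu+\log N)\log^2N+2\|f-\tilde f\|^2+CN^{-3}\le C\varepsilon^2\mu\log^4N.\qquad∎$$

### 4.3 The Upper Bound in Theorem 3.3

Divide the samples into $\lceil m_L\rceil$ consecutive blocks of nearly equal length. Take the discrete Fourier basis of each block, multiplied by $e^{\mathbf i\lambda\psi}$.

Since $\lambda\|v''\|_\infty\le Cm_L^2$, on each block $Ae^{\mathbf i\lambda v}$ is one of the Fourier exponentials times a function of bounded size and variation. By summation by parts, the coefficient at cyclic distance $k$ from that frequency is at most $Cm_L^{-1/2}/k$. Keeping $2q+1$ terms in each block leaves energy at most $C/q$, and we take $q$ to be a large constant. ∎

## 5 One Chirp Against a Whole Library

A *system* on a Hilbert space is a countable family $(M_k)$ of positive operators of finite rank with $\sum M_k\le I$. Its *multipliers* are the operators $T=\sum\gamma_kM_k$ with $0\le\gamma_k\le1$. A frame gives the system $M_k=g_kg_k^*$, and $T(y)$ in (2.1) is a multiplier for every $y$.

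**Theorem 5.1** *Let $\eta\in(0,1)$ and $m_L\ge CB$. Given $L$ systems on $\mathbb C^N$, there are a phase $\varphi\in\text{Hölder}^s(R/2)$ with $|\varphi'|\le\pi$ and an operator $0\le\Sigma\le I$ with $\operatorname{tr}\Sigma\le m_L$ such that the following holds. If $u$ is the vector of samples of $e^{\mathbf i\lambda\varphi}$, every multiplier $T$ of every one of the systems obeys*

$$\langle Tu,u\rangle\le\eta+C\,\frac{\operatorname{tr}T}{m_L}, \tag{5.1}$$

$$\langle Tu,u\rangle\le\eta+C\log^2N\,\frac{\operatorname{tr}(T\Sigma)}{m_L}. \tag{5.2}$$

Inequality (5.1) proves the lower bound in Theorem 3.3. Indeed, apply it with $(1-\eta)/2$ in place of $\eta$. If $T$ retains $m$ coefficients of $Ru$ and discards energy at most $\eta R^2$, then $\langle Tu,u\rangle\ge1-\eta$ and $\operatorname{tr}T\le m$.

For estimation, (5.1) is not enough. A fixed multiplier passes noise of energy proportional to $\operatorname{tr}T^2$, and in a redundant frame this can be far smaller than $\operatorname{tr}T$. The operator $\Sigma$ localizes to a thin time-frequency tube around the chirp. Inequality (5.2) says that a multiplier which passes the chirp must pass a substantial part of that tube.

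### 5.1 Concentration

The first lemma turns a bound in expectation on each of $K$ blocks into a bound that fails with probability exponentially small in $K$.

**Lemma 5.2** *Let $(h_j,\Gamma_j)$, $1\le j\le K$, be independent random pairs. Assume that the vectors $h_j$ lie in fixed orthogonal subspaces, that $\|h_j\|^2\le1/K$, and that the $\Gamma_j$ are bounded positive operators. Let $(M_k)$ be a system and $\delta\in(0,1)$, and suppose that*

$$EZ_j\le\delta^4/K,\qquad Z_j=\sum_k\big(\langle M_kh_j,h_j\rangle-\operatorname{tr}(M_k\Gamma_j)\big)_+. \tag{5.3}$$

*Put $\Gamma=\sum\Gamma_j$ and $h=\sum r_jh_j$, where the $r_j$ are i.i.d. symmetric signs independent of the pairs. With probability at least $1-5e^{-\delta^8K/16}$, all multipliers obey*

$$\langle Th,h\rangle^{1/2}\le5\delta+\delta^{-1}(\operatorname{tr}T\Gamma)^{1/2}.$$

**Proof.** Condition on the pairs. Put $s_k^2=\sum_j\langle M_kh_j,h_j\rangle$, so that $\sum s_k^2\le1$, and define

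$$\Psi(r)=\Big(\sum_k\big(\|M_k^{1/2}h\|-s_k/\delta\big)_+^2\Big)^{1/2}.$$

This function is convex on $\mathbb R^K$. It is $K^{-1/2}$-Lipschitz because $\sum M_k\le I$ and the $h_j$ are orthogonal.

Expanding the fourth power gives $E\|M_k^{1/2}h\|^4\le3s_k^4$. Since $(x-t)_+^2\le x^4/t^2$, we obtain $E\Psi^2\le3\delta^2$. A median of $\Psi$ is therefore at most $\sqrt6\,\delta$.

Talagrand's inequality [22] states that a convex $\beta$-Lipschitz function of independent signs deviates from its median by more than $t$ with probability at most $4e^{-t^2/(16\beta^2)}$. Hence $\Psi\le3.5\,\delta$, except with probability $4e^{-\delta^2K/16}$.

The $Z_j$ are independent and lie in $[0,1/K]$. By Hoeffding's inequality, $\sum Z_j\le2\delta^4$ except with probability $e^{-2\delta^8K}$. When both bounds hold, every $T=\sum\gamma_kM_k$ obeys

$$\langle Th,h\rangle^{1/2}\le\Psi+\delta^{-1}\Big(\sum_k\gamma_ks_k^2\Big)^{1/2}\le3.5\,\delta+\delta^{-1}(2\delta^4+\operatorname{tr}T\Gamma)^{1/2}.\qquad∎$$

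### 5.2 Linear Chirps

Let $\ell\ge4$ be a power of two. In $L_2[0,\ell]$ put

$$e_{a,b}(\tau)=e^{2\pi\mathbf i(a\tau+b\tau^2/2)},\qquad \Sigma_{a,b}=\int_{a-1}^{a+1}e_{a',b}\,e_{a',b}^*\,da'.$$

Then $\operatorname{tr}\Sigma_{a,b}=2\ell$, and $0\le\Sigma_{a,b}\le I$ by Plancherel's theorem.

We need two estimates for $Ug(a,b)=\int g(\tau)e^{2\pi\mathbf i(a\tau+b\tau^2/2)}d\tau$. The first is Strichartz's inequality [21],

$$\|Ug\|_{L_6(\mathbb R^2)}\le C\|g\|_2. \tag{5.4}$$

The second holds for $g\in L_2[0,\ell]$ and is proved in the Appendix:

$$\int_0^1\!\!\int_{\mathbb R}\big\||Ug(\cdot,b)|^2\big\|_{L_2[x,x+1]}\,dx\,db\le C\log\ell\,\|g\|_2^2. \tag{5.5}$$

**Lemma 5.3** *For every positive $M$ of finite rank on $L_2[0,\ell]$ and every $D\ge1$,*

$$\int_0^1\!\!\int_{\mathbb R}\big(\langle Me_{a,b},e_{a,b}\rangle-D\operatorname{tr}M\big)_+da\,db\le CD^{-2}\operatorname{tr}M,$$

$$\int_0^1\!\!\int_{\mathbb R}\big(\langle Me_{a,b},e_{a,b}\rangle-D\operatorname{tr}(M\Sigma_{a,b})\big)_+da\,db\le CD^{-1/2}\log\ell\,\operatorname{tr}M.$$

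**Proof.** The positive part is subadditive, so we may assume $M=\bar g\bar g^*$ with $\|g\|_2=1$. Put $\rho=|Ug|^2$. The first bound follows from $(\rho-D)_+\le\rho^3/D^2$ and (5.4).

For the second, fix $b$ and $x$. If $a\in[x,x+1]$, then

$$\operatorname{tr}(M\Sigma_{a,b})=\int_{a-1}^{a+1}\rho\ \ge\int_x^{x+1}\rho.$$

By Markov's inequality, the integrand is nonzero on a subset of $[x,x+1]$ of measure at most $1/D$. Its integral over $[x,x+1]$ is therefore at most $D^{-1/2}\|\rho\|_{L_2[x,x+1]}$. Integrate in $x$ and $b$, and apply (5.5). ∎

### 5.3 Proof of Theorem 5.1

Embed $\mathbb C^N$ isometrically in $L_2[0,1]$ as step functions, and extend the systems by zero. Choose $\delta$ with $162\delta^2=\eta$. Choose $\chi\in C_c^\infty(0,1)$, with $0\le\chi\le1$, equal to $1$ outside a subset of $[0,1]$ of measure $\delta^2$.

Put $K=\lceil64\delta^{-8}B\rceil$. Let $\ell$ be the largest power of two with $\ell^2\le c_1\lambda K^{-s}$, where $c_1\le1/4$ is a small constant. Then

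$$c\,m_L\le K\ell\le m_L/2,$$

and $\ell\ge4$ because $m_L\ge CB$.

*The random phase.* On the block $[(j-1)/K,j/K)$ use the coordinate $\tau=\ell(Kt-j+1)$, and set

$$\lambda\varphi(t)=2\pi\,\chi(\tau/\ell)\,(\theta_j+a_j\tau+b_j\tau^2/2).$$

Here $\theta_j,a_j,b_j$ are independent and uniform on $\{0,\frac12\}$, $[0,\ell]$ and $[0,1]$. We have $|\varphi^{(n)}|\le Cc_1K^{n-s}$ for $n\le\lceil s\rceil$. For small $c_1$ it follows that $\varphi\in\text{Hölder}^s(R/2)$ and $|\varphi'|\le\delta$.

*Reduction to linear chirps.* Let $W_j$ be the isometry from $L_2[0,\ell]$ onto $L_2$ of the $j$th block given by this change of variable. Let $P$ project $L_2[0,\ell]$ onto the step functions with $n=\lceil4\pi\ell^2/\delta\rceil$ equal steps. Put

$$h_j=(K\ell)^{-1/2}W_jPe_{a_j,b_j},\qquad r_j=e^{2\pi\mathbf i\theta_j},\qquad h=\sum r_jh_j.$$

Replacing $u$ by $e^{\mathbf i\lambda\varphi}$ costs at most $\delta$ in norm, since $\lambda\le N$. Replacing $\chi$ by $1$ costs at most $2\delta$. Inserting $P$ costs at most $\delta$, since $|e_{a_j,b_j}'|\le4\pi\ell$. Thus $\|u-h\|\le4\delta$.

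*The estimate on one block.* Put

$$\Gamma_j=\frac D{K\ell}\,W_jP\,\Xi_jPW_j^*,$$

where either $\Xi_j=I$ for all $j$, or $\Xi_j=\Sigma_{a_j,b_j}$ for all $j$. For any system, the traces of the operators $PW_j^*M_kW_jP$ sum to at most $n$. The density of $(a_j,b_j)$ is at most $1/\ell$. In the two cases, Lemma 5.3 therefore gives

$$EZ_j\le\frac{Cn}{K\ell^2}D^{-2}\qquad\text{and}\qquad EZ_j\le\frac{Cn}{K\ell^2}D^{-1/2}\log\ell.$$

So (5.3) holds with $D=C$ in the first case and with $D=C\log^2N$ in the second.

*The union bound.* Apply Lemma 5.2 in both cases to all $L$ systems. The total probability of failure is at most $10Le^{-4B}<1$. Hence for some realization all the multipliers obey, in both cases,

$$\langle Tu,u\rangle\le\big(9\delta+\delta^{-1}(\operatorname{tr}T\Gamma)^{1/2}\big)^2\le\eta+2\delta^{-2}\operatorname{tr}T\Gamma.$$

The first case gives (5.1). The second gives (5.2), with $\Sigma$ the compression to $\mathbb C^N$ of $\sum_jW_jP\Sigma_{a_j,b_j}PW_j^*$. This operator lies between $0$ and $I$, and its trace is at most $2K\ell\le m_L$. ∎

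## 6 Lower Bounds

In this section the data space is regarded as a real Euclidean space, and $\langle\cdot,\cdot\rangle$ is its real inner product. For an estimator (2.1) we write $F(y)=T(y)y=S\hat f$.

The selection rule is arbitrary, so a bound on the risk of each member of the library would not suffice. We shall show that each member is accurate with probability less than $e^{-B}$.

### 6.1 Hypercubes

We first record the minimax bound in our range of parameters, by the argument of [2]:

$$\mathcal R_L\ge c\min(1,\varepsilon^2m_*). \tag{6.1}$$

Put $M=\lceil\max(m_*,\lambda^{1/s})\rceil\le2N^{3/5}$ and $\beta=c\lambda M^{-s}$, with $c$ small. Take $A=R$ and

$$\lambda\varphi(t)=\tfrac12\min(1,R)+\beta\sum_{j=1}^M\theta_j\,\chi(Mt-j+1),\qquad\theta\in\{0,1\}^M,$$

where $0\le\chi\le1$ is a fixed nonzero bump in $C_c^\infty(0,1)$. These chirps belong to the class. In both problems they form a hypercube whose $M$ orthogonal edges have squared length comparable to $\beta^2/M\le\varepsilon^2$. Assouad's lemma [25] bounds the minimax risk below by $c\beta^2$, which is (6.1).

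### 6.2 An Accurate Estimator Passes the Signal

Since $T(y)$ depends on the noise, $T(y)z$ might conceivably imitate $f$. We exclude this with an entropy argument. Let $\mathcal H(X)$ denote the relative entropy of the law of $X$ with respect to the standard Gaussian measure $G$ of the space in which $X$ lives.

We use the entropy form of the Brascamp–Lieb inequality ([6]; see also [19, Theorem 16]). If $P_k$ are orthogonal projections, $\alpha_k\ge0$ and $\sum\alpha_kP_k=I$, then

$$\sum_k\alpha_k\mathcal H(P_kX)\le\mathcal H(X). \tag{6.2}$$

This remains true if $\sum\alpha_kP_k\le I$, as one sees by adding the spectral decomposition of the remainder.

**Lemma 6.1** *Let $X$ take values in $\mathbb R$ or $\mathbb R^2$, with $H=\mathcal H(X)<\infty$. Let $0\le\gamma\le1$ be an even function, and put $p=E\gamma(X)$. Then $|E\,\gamma(X)X|^2\le40H\sqrt p$.*

**Proof.** We may assume $p>0$. Let $q$ be the density of $X$ with respect to $G$, and put $\check q(x)=q(-x)$. Then $E\gamma(X)X=\frac12\int\gamma x\,(q-\check q)\,dG$. By the Cauchy–Schwarz inequality and the bound $\int(\sqrt q-1)^2dG\le H$,

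$$|E\gamma X|^2\le E(\gamma|X|^2)\int\gamma\,(\sqrt q-\sqrt{\check q})^2dG\le E(\gamma|X|^2)\min(2p,4H).$$

Put $t=4\log(1/p)$. The variational formula for entropy gives

$$E(|X|^2-t)_+\le4H+4\log\int e^{(|x|^2-t)_+/4}dG\le4H+8p.$$

Hence $E(\gamma|X|^2)\le pt+8p+4H\le8\sqrt p+4H$. The product is at most $32H\sqrt p+8Hp$. ∎

**Lemma 6.2** *There is $c_0>0$, depending only on $R$ and $\kappa$, with the following property. Suppose that $R^2/2\le\|f\|^2\le R^2$, $\varepsilon^2B\le1$ and $r\le R/(4\kappa)$. If $\hat f$ is a thresholding estimator and the event $\Omega=\{\|\hat f-f\|\le r\}$ has probability at least $e^{-B}$, then*

$$P\big(\langle T(y)f,f\rangle\ge c_0\mid\Omega\big)\ge c_0.$$

**Proof.** All expectations in this proof are conditional on $\Omega$. Let $X$ have the conditional law of $y/\varepsilon$. Then

$$\mathcal H(X)=\log\frac1{P(\Omega)}+\frac{E\langle\xi,f\rangle}\varepsilon+\frac{\|f\|^2}{2\varepsilon^2}.$$

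By Jensen's inequality the middle term is at most $B+\|f\|^2/(2\varepsilon^2)$. Thus $\varepsilon^2\mathcal H(X)\le2+R^2$.

Write $g_kg_k^*=\alpha_kP_k$, with $P_k$ a projection of real rank one or two. The $k$th gain $\gamma_k$ is an even function of $P_kX$. Let $p_k$ be its mean, and put

$$Q=E\langle T(y)f,f\rangle=\sum_k\alpha_kp_k\|P_kf\|^2.$$

On $\Omega$ we have $\|F(y)-Sf\|\le r$, and therefore $\langle F(y),f\rangle\ge R^2/(4\kappa)$. Lemma 6.1, (6.2) and two applications of the Cauchy–Schwarz inequality give

$$\begin{aligned}\frac{R^2}{4\kappa}&\le\varepsilon\sum_k\alpha_k\langle E\gamma_kP_kX,P_kf\rangle\\&\le\big(40\varepsilon^2\mathcal H(X)\big)^{1/2}\Big(\sum_k\alpha_k\sqrt{p_k}\,\|P_kf\|^2\Big)^{1/2}\\&\le\big(40(2+R^2)R\big)^{1/2}Q^{1/4}.\end{aligned}$$

So $Q$ is bounded below in terms of $R$ and $\kappa$. Since $0\le\langle T(y)f,f\rangle\le R^2$, the lemma follows. ∎

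### 6.3 Proof of Theorem 3.1

If $m_L<CB\log^2N$, then (2.2) gives $\lambda^{1/s}\ge c\,m_L/\log^2N$. If $m_L\ge B$ and $\varepsilon^2B>1$, it gives $\varepsilon^2\lambda^{1/s}>1$. In either case the theorem follows from (6.1) and (2.2). We therefore assume

$$m_L\ge CB\log^2N,\qquad\varepsilon^2B\le1, \tag{6.3}$$

with $C$ large.

*Choice of the signal.* Apply Theorem 5.1 to the $L$ frames, with $\eta\le c_0/(2R^2)$. In the complex problem take $f=Ru$; passing to the real structure doubles all traces.

In the real problem apply the theorem to the complexified frames, and replace $\Sigma$ by its real part. Take for $f$ whichever of $R\,\Re u$ and $R\,\Im u$ has the larger norm. Both belong to the class, since $\lambda$ is large.

In both problems $R^2/2\le\|f\|^2\le R^2$ and $\operatorname{tr}\Sigma\le2m_L$. By (5.2), every multiplier in the library obeys

$$\langle Tf,f\rangle\ge c_0\quad\Longrightarrow\quad\operatorname{tr}(T\Sigma)\ge d:=c\,m_L/\log^2N. \tag{6.4}$$

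Put

$$r=\min\Big\{\frac R{4\kappa},\ \frac{\varepsilon d}{65\sqrt{m_L}}\Big\}.$$

Suppose that some member of the library has $P(\|\hat f-f\|\le r)\ge e^{-B}$. By Lemma 6.2 and (6.4), there is a set $\Omega'$ of values of $\xi$, of probability at least $c_0e^{-B}$, on which

$$\|F(y)-Sf\|\le r,\qquad\operatorname{tr}(T(y)\Sigma)\ge d.$$

*Resampling the noise in the tube.* Let $\zeta_0,\zeta,\zeta'$ be independent standard Gaussian vectors, and put

$$\xi=(I-\Sigma)^{1/2}\zeta_0+\Sigma^{1/2}\zeta,\qquad\xi'=(I-\Sigma)^{1/2}\zeta_0+\Sigma^{1/2}\zeta'.$$

Let $y,y'$ be the corresponding data. Both $\xi$ and $\xi'$ are standard Gaussian, and they are i.i.d. given $\zeta_0$. By Jensen's inequality they both lie in $\Omega'$ with probability at least $c_0^2e^{-2B}$.

We discard two events. First, $E\exp(\|\xi-\xi'\|^2/8)=\det(I-\Sigma/2)^{-1/2}\le e^{m_L}$, so

$$P(\|\xi-\xi'\|^2>16m_L)\le e^{-m_L}.$$

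Second, condition on a value of $(\zeta_0,\zeta)$ for which $\xi\in\Omega'$. This fixes $V=\Sigma^{1/2}T(y)\Sigma^{1/2}$, with $0\le V\le I$ and $\operatorname{tr}V\ge d$. Integrating over $\zeta'$ gives

$$E\exp\big(-\tfrac12\langle V(\zeta-\zeta'),\zeta-\zeta'\rangle\big)\le\det(I+V)^{-1/2}\le e^{-d/4}.$$

Hence $\langle T(y)(\xi-\xi'),\xi-\xi'\rangle\ge d/4$, except with conditional probability $e^{-d/8}$.

By (6.3), $e^{-m_L}+e^{-d/8}<c_0^2e^{-2B}$. There are therefore $\xi,\xi'\in\Omega'$ with

$$\|\xi-\xi'\|\le4\sqrt{m_L},\qquad\langle T(y)(\xi-\xi'),\xi-\xi'\rangle\ge d/4. \tag{6.5}$$

*Monotonicity.* For vectors $v,v'$ and scalars $\gamma,\gamma'$,

$$\langle\gamma v-\gamma'v',v-v'\rangle=\frac{\gamma+\gamma'}2|v-v'|^2+\frac{\gamma-\gamma'}2\big(|v|^2-|v'|^2\big).$$

The last term is nonnegative when the gain is a nondecreasing function of the modulus. Summing over the coefficients gives

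$$\langle F(y)-F(y'),y-y'\rangle\ge\tfrac12\langle T(y)(y-y'),y-y'\rangle. \tag{6.6}$$

For the pair in (6.5), the left side is at most $2r\cdot4\varepsilon\sqrt{m_L}$, while the right side is at least $\varepsilon^2d/8$. This contradicts the choice of $r$.

Each member of the library is therefore within $r$ of $f$ with probability less than $e^{-B}$. With probability at least $1-Le^{-B}=1-1/e$, none of them is. Whatever the selection rule, the risk is at least

$$r^2/2\ge c\min(1,\varepsilon^2m_L/\log^4N).$$

Together with (6.1), this proves the theorem. ∎

## 7 Edges

### 7.1 The Upper Bound in Theorem 3.4

Take a net as in (2.3), on an interval containing the $x_1$-projection of the support of $w$. Put $\Delta=CB^{2-s}$, with $C$ so large that $(\varphi-\psi)/\Delta$ is small in $C^2$. Use the coordinates $(x_1,v)$, where $v=(x_2-\psi(x_1))/\Delta$. Their Jacobian is the constant $\Delta$.

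Choose smooth functions with $\beta_0(v)^2+\beta_1(v)^2=1$, where $\beta_1$ has compact support and equals $1$ on $[-1,1]$. Expand $\beta_0f$ in an orthonormal basis which contains a multiple of $\beta_0f_\psi$. Expand $\beta_1f$ in the curvelet tight frame of the new coordinates. Since $f\mapsto(\beta_0f,\beta_1f)$ is an isometry, this defines a tight frame.

The function $\beta_0f_\varphi=\beta_0f_\psi$ needs one term. In the new coordinates, $\beta_1f_\varphi$ is a $C^2$ function with fixed compact support, cut along a $C^2$ graph, with uniform bounds. Outside the support, the graph can be closed up to bound a star-shaped set.

For such objects the $n$th largest curvelet coefficient is at most $Cn^{-3/2}\log^{3/2}n$, $n\ge2$ [4]. The tail is therefore at most $C\Delta m^{-2}\log^3m$. ∎

### 7.2 The Lower Bound in Theorem 3.4

We apply Lemma 5.2 to the thin strip between two nearby edges.

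Take $\delta=1/100$, with $\chi$, $K$ and the block coordinate $\tau$ as in Section 5.3. This time put $\ell=\lceil C_2m/K\rceil$ and $\lambda=C_3\ell^2K^s$. Since $B\le m$, we have $\lambda\le Cm^2B^{s-2}$. Let $\varphi_\theta$ vanish outside $[0,1]$, and on the $j$th block set

$$\lambda\varphi_\theta=\chi(\tau/\ell)\,(\theta_j+d_j+a_j\tau+b_j\tau^2/2).$$

Here $\theta_j,d_j,a_j,b_j$ are independent and uniform on $\{0,1\}$, $[0,\ell^2]$, $[0,\ell]$ and $[0,1]$. For large $C_3$, $\varphi_\theta\in\text{Hölder}^s(R)$. Let $\theta'$ be an independent copy of $\theta$, with the other parameters unchanged.

Suppose that every image has $\mathrm{Tail}_m\le\delta^2/\lambda$ in some frame of the library. Then one frame $\Phi$ achieves this for $f_{\varphi_\theta}$ with probability at least $1/L$. By Jensen's inequality, it does so for both $f_{\varphi_\theta}$ and $f_{\varphi_{\theta'}}$ with probability at least $L^{-2}$.

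On this event, let $T$ retain the $m$ largest coefficients of each of the two images, and put $u=\sqrt\lambda\,(f_{\varphi_\theta}-f_{\varphi_{\theta'}})$. Then

$$\operatorname{tr}T\le2m,\qquad\langle(I-T)u,u\rangle^{1/2}\le2\delta. \tag{7.1}$$

*Reduction to parabolic strips.* Put $v=\lambda x_2$, and let $W_j$ be the isometry given by the coordinates $(\tau,v)\in[0,\ell]\times\mathbb R$. Obtain $q$ from $1_{[0,1]}$ by deleting the frequencies $|\omega|<\delta^2/2$, and put

$$S_{a,b,d}(\tau,v)=q(v-d-a\tau-b\tau^2/2).$$

Let $P$ project onto the functions on $[0,\ell]\times[0,4\ell^2]$ which are constant on the cells of a grid of mesh about $c/\ell\times c$. Its rank is at most $C\ell^4$. Define

$$h_j=|\theta_j-\theta_j'|\,(K\ell)^{-1/2}W_jPS_{a_j,b_j,d_j}.$$

We may write $\theta_j-\theta_j'=r_j|\theta_j-\theta_j'|$, with symmetric signs $r_j$ independent of the $h_j$. Replacing $\chi$ by $1$ in $u$ costs at most $2\delta$ in norm. Inserting $P$ costs at most $\delta$ for small $c$, since the parabolas have slope at most $2\ell$. Replacing $1_{[0,1]}$ by $q$ costs at most $\delta$. Thus $\|u-h\|\le4\delta$.

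*The estimate on one block.* Let $g_\omega$ be the Fourier transform of $g$ in $v$. Then

$$\langle S_{a,b,d},g\rangle=\int\hat q(\omega)e^{-2\pi\mathbf i\omega d}\,U\overline{g_\omega}(-\omega a,-\omega b)\,d\omega.$$

Apply in turn the Hausdorff–Young inequality in $d$, Minkowski's inequality, (5.4) and Hölder's inequality. This gives

$$\|\langle S_{a,b,d},g\rangle\|_{L_6(\mathbb R^3)}\le C\big\|\hat q\,|\omega|^{-1/3}\|g_\omega\|_2\big\|_{L_{6/5}}\le C\big\|\hat q\,|\omega|^{-1/3}\big\|_{L_3}\|g\|_2\le C\|g\|_2.$$

So the first estimate of Lemma 5.3 holds for the family $S_{a,b,d}$, with the same proof. The parameters have density at most $\ell^{-3}$. With $\Gamma_j=D(K\ell)^{-1}W_jPW_j^*$ we obtain $EZ_j\le C/(D^2K)$, and (5.3) holds for a large constant $D$.

*Conclusion.* Take $C_2=2D\delta^{-4}$. By Lemma 5.2, except with probability $5e^{-4B}$, every multiplier of $\Phi$ with trace at most $2m$ obeys $\langle Tu,u\rangle^{1/2}\le10\delta$.

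Except with probability $e^{-K/8}\le e^{-4B}$, at least a quarter of the indices have $\theta_j\ne\theta_j'$, and then $\|u\|^2\ge1/5$.

Since $6e^{-4B}<L^{-2}$, these two statements and (7.1) hold simultaneously for some realization. They give $5^{-1/2}\le\|u\|\le12\delta$, which is false. Some image therefore has $\mathrm{Tail}_m>\delta^2/\lambda\ge c\,m^{-2}B^{2-s}$ in every frame of the library. ∎

## 8 Discussion

For sufficiently smooth phases and edges, exponential size is a necessary feature of a best-basis library. Neither redundancy nor a better selection rule can replace it. In the range (6.3), the bound $c\min(1,\varepsilon^2m_L/\log^4N)$ holds even when an oracle who knows $f$ selects the estimator.

### 8.1 Block Thresholding

For $\sigma=1$, Theorem 3.1 extends to estimators with

$$T(y)=\sum_k\gamma_k(\|M_k^{1/2}y\|)M_k,$$

where $(M_k)$ is any system with $S=\sum M_k\ge\kappa^{-1}I$. This covers overlapping blocks of any size, and complex frames applied to real data.

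Theorem 5.1 and (6.6) apply unchanged. In Lemma 6.2, the entropy argument is replaced by the bound $\langle F(y),f\rangle\le\|y\|\langle T(y)f,f\rangle^{1/2}$. This suffices because Jensen's inequality gives $E(\|\xi\|^2\mid\Omega)\le4(B+N)$, and hence $E(\|y\|^2\mid\Omega)\le C$.

### 8.2 Further Issues

The powers of $\log N$ have not been optimized, and the matching upper bound for estimation is proved only for complex chirps. Our libraries depend on $s$ when $L>1$, and we have not studied how quickly they can be searched. Size alone does not preclude a fast search, as the algorithms of [2, 8] show.

The lower bound uses synthesis by the canonical dual frame, which makes the multipliers positive. With an arbitrary bounded dual frame, cancellation becomes possible. Whether the same law holds in that setting remains open.

## 9 Appendix

We prove (5.5). For a function $G(a,b)$ put

$$\mathcal N(G)=\int_0^1\!\!\int_{\mathbb R}\|G(\cdot,b)\|_{L_2[x,x+1]}\,dx\,db.$$

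**Theorem 9.1** *If $\ell\ge4$ is a power of two and $g\in L_2[0,\ell]$, then $\mathcal N(|Ug|^2)\le C\log\ell\,\|g\|_2^2$.*

**Proof.** The square $[0,\ell)^2$ is the disjoint union of products $I\times I'$ of dyadic intervals of two kinds:

- (a) $I$ and $I'$ have length one and are equal or adjacent;
- (b) $I$ and $I'$ have a common length $r\ge1$ and are neither equal nor adjacent, but their parents are adjacent.

There are $O(\log\ell)$ scales, and each interval has a bounded number of partners. By the triangle and Cauchy–Schwarz inequalities, it suffices to prove

$$\mathcal N(Ug_1\overline{Ug_2})\le C\|g_1\|_2\|g_2\|_2 \tag{9.1}$$

for $g_1,g_2$ supported in such a pair.

Translating both functions by $\tau_0$ replaces $a$ by $a+b\tau_0$ in the product, which does not change $\mathcal N$. We may thus assume that the supports lie in $[0,2]$ in case (a), and in $[0,4r]$ in case (b).

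*Case (a).* We have

$$\sup_{[x,x+1]}|Ug_i(\cdot,b)|^2\le C\int_x^{x+1}\big(|Ug_i|^2+|\partial_aUg_i|^2\big)\,da.$$

By Plancherel's theorem, the integral of the right side in $x$ is at most $C\|g_i\|_2^2$. The Cauchy–Schwarz inequality gives (9.1).

*Case (b).* The map $(\tau,\tau')\mapsto(\tau-\tau',(\tau^2-\tau'^2)/2)$ is injective off the diagonal and has Jacobian $|\tau-\tau'|$. Plancherel's theorem in $\mathbb R^2$ therefore gives

$$\|Uv_1\overline{Uv_2}\|_{L_2(\mathbb R^2)}\le Cr^{-1/2}\|v_1\|_2\|v_2\|_2 \tag{9.2}$$

whenever the supports of $v_1$ and $v_2$ are at distance at least $r/2$. It remains to localize the variable $a$ to intervals of length $r$.

Write $\hat v(a)=Uv(a,0)$. Fix $\phi\in C_c^\infty(-\frac14,\frac14)$ with $\phi(0)=1$, so that $\sum_{k\in\mathbb Z}\hat\phi(\cdot-k)=1$. Define $g_{i,k}$ by

$$\hat g_{i,k}(a)=\hat g_i(a)\,\hat\phi(a/r-k).$$

Then $g_i=\sum_kg_{i,k}$ in $L_2$. Each $g_{i,k}$ is smooth and supported within $1/(4r)\le r/4$ of the support of $g_i$.

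Let $X$ denote multiplication by $\tau/r$, and put $D_k=\frac{\mathbf i}{2\pi r}\partial_\tau-k$. On the Fourier side $D_k$ is multiplication by $a/r-k$. Since $\hat\phi$ decays rapidly, the numbers $\alpha_{i,k}=\sum_{p=0}^2\|D_k^pg_{i,k}\|_2$ obey

$$\sum_k\alpha_{i,k}^2\le C\|g_i\|_2^2.$$

Integration by parts gives $(a/r-k)\,Uv=U(D_kv)-b\,U(Xv)$ for $v\in C_c^\infty$. Applying this twice, we obtain

$$Ug_{i,k}=\omega_k(a)\sum_{p=0}^2b^p\,Ug_{i,k,p},\qquad\omega_k(a)=\frac1{1+(a/r-k)^2},$$

where

$$g_{i,k,0}=(1+D_k^2)g_{i,k},\qquad g_{i,k,1}=-(XD_k+D_kX)g_{i,k},\qquad g_{i,k,2}=X^2g_{i,k}.$$

These operations do not enlarge supports. Also $|\tau/r|\le5$ on the supports, and $[D_k,X]=\mathbf i/(2\pi r^2)$. Hence $\|g_{i,k,p}\|_2\le C\alpha_{i,k}$.

The weight $\omega_k\omega_{k'}$ varies by a bounded factor on unit intervals, and its $L_2$ norm is at most $Cr^{1/2}(1+|k-k'|)^{-2}$. The Cauchy–Schwarz inequality in $(x,b)$ and (9.2) give

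$$\mathcal N(Ug_{1,k}\overline{Ug_{2,k'}})\le C(1+|k-k'|)^{-2}\alpha_{1,k}\alpha_{2,k'}.$$

Summing over $k$ and $k'$ proves (9.1). ∎
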